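# Learning Read-Twice Formulas with Membership Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of learning boolean formulas over the basis (AND, OR, NOT) in which each of the $n$ variables appears at most twice. We give an algorithm that PAC learns these formulas with membership queries, under every distribution, in time $n^{O(\log^2 n)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$. There is no restriction on the depth or on the negations. The hypothesis is a boolean circuit. The best earlier bound known to us is $2^{\tilde O(\sqrt n)}$. By a reduction of Angluin and Kharitonov, the result does not extend to three occurrences unless all polynomial size formulas can be learned with membership queries in quasi-polynomial time.

## 1 Introduction

A formula is *read-$k$* if no variable appears in it more than $k$ times. Angluin, Hellerstein, and Karpinski [AHK 93] gave a polynomial time query algorithm for learning read-once formulas over (AND, OR, NOT). Hellerstein and Karpinski [HK 90] extended it to the threshold basis (see also [BHHK 94]), and Bshouty, Hancock, and Hellerstein [BHH 95] to all symmetric gates.

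In the other direction, Angluin and Kharitonov [AK 95] showed that read-thrice formulas are as hard to predict with membership queries as general formulas. They also showed that, under cryptographic assumptions, neither class can be predicted in polynomial time. For unrestricted formulas, the hard bases have been classified [D 99], [C 26].

To our knowledge, the read-twice case has remained open. Read-twice DNF formulas can be learned with queries in polynomial time [AP 91], [H 91], [PR 95]. For unbounded depth, the best bound we know is $2^{\tilde O(\sqrt n)}$. It holds for all formulas of linear size and follows from their approximation by polynomials [ACRSZ 10], [R 11].

In this paper we show that all read-twice formulas over (AND, OR, NOT) can be learned in Valiant's model [V 84], with membership queries, in time $n^{O(\log^2 n)}$ for fixed accuracy and confidence. We do not obtain polynomial time or exact identification, and our hypotheses are circuits.

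The algorithms of [AHK 93] and [HK 90] shrink assignments greedily to minterms and maxterms. They handle negations by learning the sign of each variable. This fails when a variable occurs with both signs, because making one occurrence false makes the other true. We instead *learn to predict* the outcome of each greedy step, by a recursive call on a smaller subformula, and build the steps into the hypothesis.

Several tools come from earlier work:

- The intersection property of minterms and maxterms of read-once formulas [KLNSW 93].
- The use of assignments at which a variable is critical [AP 91], [BHHK 94].
- The assembly of a circuit from separators of rectangles [KW 90].
- Span programs [KW 93], and learning by taking a linear closure [HSW 92].
- Heavy paths [ST 83], and Yannakakis's halving argument for cliques and independent sets [Y 91].

## 2 Preliminaries

Let $f$ be a nonconstant function computed by a read-twice formula $F$ on $n\ge2$ variables. We may assume that $F$ is a binary tree of AND and OR gates with literals at the leaves. Every node is *below* itself. Two nodes, neither below the other, are *AND-related* or *OR-related* according to the gate at their lowest common ancestor.

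Two leaves with the same variable are *twins*. The variable and its leaves are *mixed* if the twins have opposite signs, and *doubled* if they have the same sign. A literal labelling exactly one leaf is *unique*, and we identify it with that leaf.

A *route* is a subtree containing the root, both children of each of its AND gates, and exactly one child of each of its OR gates. A *cut* is defined dually. A route *of* an assignment $p$ has all its leaves true at $p$, and a cut of $p$ has all its leaves false. Thus $f(p)=1$ iff $p$ has a route, and $f(p)=0$ iff $p$ has a cut.

We write $p[\lambda]$ for the result of *raising* the literal $\lambda$, that is, making it true. We call $\lambda$ *critical* at $p$ if $f(p[\lambda])=1$ and $f(p[\neg\lambda])=0$. The following facts are used throughout.

1. A route contains no two OR-related nodes. A cut contains no two AND-related nodes.
2. A route and a cut intersect in a single path from the root to a leaf.
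3. If $\lambda$ is critical at $p$, then every route or cut of $p$ has a leaf labelled $\lambda$. Otherwise it would survive flipping the variable.

Exchanging AND with OR and negating the leaves gives a formula for $\neg f$. This exchanges routes with cuts and preserves which leaves are critical.

## 3 Learning Read-Twice Formulas

Our task is to find a circuit that agrees with a given sample and whose size is bounded independently of the size of the sample.

### 3.1 Known literals and items

The algorithm keeps a set of *known* literals, initially empty. Whenever it flips one variable and sees $f$ change, it has found a critical literal. If that literal is not known, it is added to the set and the whole algorithm starts again. This happens at most $2n$ times. We analyze the last run, in which *no unknown literal is ever found to be critical*.

Every known literal occurs in $F$. A variable is *one-way* or *two-way* if exactly one or both of its literals are known. Two-way variables are mixed.

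A *state* $(A,B,V)$ consists of a set $V$ of *live* variables and two sets $A,B$ of items. The other variables are *fixed*. An *item* is a list of assignments, called *probes*, that agree on $V$. We use the same letter for an item and its first probe.

To raise a live literal in an item is to raise it in all its probes. A probe *changes* if its value under $f$ changes. The item is *quiet* if no probe changes.

The recursive procedure $\mathit{Separate}(A,B,V,d)$ either fails or returns a circuit on $V$ that is 1 on $A$ and 0 on $B$. Here $d$ bounds the depth of recursion.

### 3.2 The basic subroutines

Let $\lambda$ be a live literal, and let $V'$ be $V$ without its variable. Each of the following two subroutines fails, leaving the state untouched, if one of its recursive calls fails.

**Fix($\lambda$)**

1. In each of $A$ and $B$, group the items in which $\lambda$ is false according to the first probe that changes when $\lambda$ is raised. The quiet items form one more group.
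2. For each pair of nonempty groups $A_i,B_j$, not both quiet, let $C_{ij}:=\mathit{Separate}(A_i,B_j,V',d-1)$.
3. Discard the groups that are not quiet, raise $\lambda$ in the remaining items, and set $V:=V'$.

Suppose $C$ separates the new state. To separate the old one, output $C$ if $\lambda$ is true. Otherwise output $\bigvee_i\bigwedge_j C_{ij}$, using $C$ for the quiet pair.

Fix has one exception, controlled by a *switch*. Call $\lambda$ *protected* if its variable is two-way and $\lambda$ is critical at some probe of value 1 in the current state. Suppose the switch is on, $\lambda$ is protected, and raising $\lambda$ would change the third probe of an item of $A$. Then the second and third probes of that item are left as they are, and count as unchanged.

**Fixall** applies Fix repeatedly, until it fails for every live literal.

**Lift($\lambda$)**

1. Let $B_1$ consist of the items of $B$ whose first probe changes when $\lambda$ is raised. Let $B_0$ consist of the other items of $B$ in which $\lambda$ is false. Fail if $B_1$ is empty or some item of $B_0$ is not quiet.
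2. Let $P:=\mathit{Separate}(B_1,B_0,V',d-1)$.
3. Let $A_0$ consist of the items of $A$ in which $\lambda$ is false and $P=0$. Group them as in Fix, without the exception. For each nonempty group $A_i$ that is not quiet, let $C_i:=\mathit{Separate}(A_i,B_0,V',d-1)$.
4. Discard those groups. Raise $\lambda$ in the rest of $A_0$ and in $B_0$. The variable stays live.

Again a separator $C$ of the new state gives one of the old state. If $\lambda$ is true at $p$ or $P(p)=1$, output $C(p)$. Otherwise output $C(p[\lambda])\vee\bigvee_iC_i(p)$.

### 3.3 Outline of the algorithm

The analysis follows a part of $F$, called the region, in which the routes of $A$ meet the cuts of $B$. The algorithm does not know the region. The extra probes ensure that every successful Fix or Lift preserves it, so all possible steps can safely be tried.

If the region has no live mixed leaves, greedy minimization and linear algebra separate the state. If one subformula of the region contains many of these leaves, Fix removes a constant fraction of them. Otherwise all subformulas of the region are small, and the predictors $P$ can be learned recursively. Repeated use of Lift then brings the state into a form that linear algebra separates.

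### 3.4 Lemmas

Let $\Psi$ be a set of pairwise OR-related leaves, called *sentinels*. A node is *open* if it has no sentinel below it, and its parent is an OR gate that does. If $\Psi$ is empty, the root is the only open node. A leaf that is not a sentinel is *exposed* if it is below an open node, and *covered* otherwise.

An AND gate has sentinels below at most one child. Hence open nodes are OR-related to each other and to all sentinels. A cut containing $\Psi$ contains every open node and no covered leaf.

**Definition.** A *position* is a state with $A,B$ nonempty, together with a node $g$ (the *top*) and the following data. The conditions apply to all $a\in A$ and $b\in B$.

- **(I1)** $f(a)=1$ and $f(b)=0$. Within each of $A$ and $B$, the first probes agree on the fixed variables. No fixed leaf below $g$ is true on $A$ and false on $B$.
- **(I2)** The sentinels are unique fixed literals below $g$, each critical at $b$. The probes of $b$ are $b$ and $b[u]$ for $u\in\Psi$. If $\Psi$ is empty, $g$ is the root.
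- **(I3)** If $g$ is not the root, its parent is an AND gate with other child $h$, and there is a unique fixed literal $\ell$ below $h$, the *anchor*. The second and third probes of $a$ are $\tilde a$ and $\tilde a[\neg\ell]$, with values 1 and 0. Every leaf not below $h$ that is true at $a$ is true at $\tilde a$. (If $g$ is the root, these probes are absent and no leaf counts as below $h$.)
- **(I4)** There is a set of *marks*. These are doubled fixed literals, critical at $a$, with no leaf below $h$. The remaining probes of $a$ are $a[\neg x]$ for the marks $x$. There is also a set $\mathcal T$ of nodes below $g$, each open or with a sentinel below it. Every route that contains $g$, no sentinel, and an occurrence of every mark contains a node of $\mathcal T$. If there are no marks, $\mathcal T=\{g\}$.

The open nodes below $\mathcal T$ are the *region nodes*. The leaves below them are the *region leaves*.

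- **(I5)** If there are marks, every covered twin of a live mixed region leaf is below $\mathcal T$ or below $h$.
- **(I6)** $\Omega$ is a set of leaves containing all live mixed leaves below $\mathcal T$.

A position is *fresh* if it has one sentinel, has no marks, and has $\tilde a=a$ whenever there is an anchor. It is *regular* if no unknown live mixed leaf below $g$ has its twin below $h$. We allow positions for $\neg f$ as well as for $f$. The switch is taken to be off when $g$ is the root.

**Lemma 1.** *In a position, every route of $a\in A$ contains a region node, and every cut of $b\in B$ contains all open nodes and no covered leaf. These statements persist when live literals are raised in an item without changing its probes. A successful Fix or Lift either empties $A$ or $B$, or gives a position with the same data. It preserves regularity.*

*Proof:* Every cut of $b$ contains $\Psi$, which proves the statement about cuts.

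Suppose $g$ is not the root. Call a node an *upper alternative* if it is off the path from the root to $g$, and its parent is an OR gate on that path above $g$. Every cut of $\tilde a[\neg\ell]$ contains $\ell$, and hence all upper alternatives. By (I3) they are false at $a$, so every route of $a$ contains $g$.

The sentinels are false at $a$ by (I1). So by (I4) every route of $a$ contains a node of $\mathcal T$. If that node is not open, descend from it towards a sentinel. The route leaves this path at an OR gate, and enters a node that is open or has another sentinel below it. Repeating, we reach a region node.

These arguments use only the values of the probes, the fixed variables, and the relation between $a$ and $\tilde a$. Raising a live literal in a quiet item preserves all three. Also, Fix gives its variable the same value in all first probes.

It remains to consider the exception in Fix. There $\lambda$ is unique and critical at $\tilde a[\neg\ell]$, so it is OR-related to $\ell$. Thus it is below $h$ or below an upper alternative. Being protected, it lies on a route of a probe of value 1, and all such routes contain the parent of $g$. So $\lambda$ is below $h$, and raising it in $a$ but not in $\tilde a$ preserves (I3). □

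When $\lambda$ is raised in an item, we name the event after the first probe that changes.

**Lemma 2.** *The possible events in a position are as follows.*

| Event | Probe | Consequence |
|---|---|---|
| fall | $a$ | $\neg\lambda$ is critical at $a$, and labels a region leaf or a covered leaf |
| shadow event | $\tilde a$ | $\neg\lambda$ labels a leaf below $h$ |
| anchor event | $\tilde a[\neg\ell]$ | $\lambda$ labels a leaf OR-related to $\ell$ |
| mark event | $a[\neg x]$ | $\lambda$ is critical at $a[\neg x]$, and labels a leaf not below $h$ |
| rise | $b$ | $\lambda$ is critical at $b$, and labels an exposed leaf |
| loss | $b[u]$ | $\neg\lambda$ labels a covered leaf |

*Proof:* If a probe of value 1 changes, then $\neg\lambda$ is critical there. If a probe of value 0 changes, then $\lambda$ is critical there.

Falls and rises are now described by Lemma 1. Every cut of $\tilde a[\neg\ell]$ contains $\ell$, and every route of $b[u]$ contains $u$. This accounts for anchor events and losses. The node $h$ is true at $a[\neg x]$, so no cut of that probe enters it.

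Finally, suppose $\neg\lambda$ labels no leaf below $h$ and $a$ does not change. Take a route of $a[\lambda]$, and replace its part below $h$, if any, by a route of $h$ at $\tilde a$. The result is a route of $\tilde a[\lambda]$, so there is no shadow event. □

**Lemma 3.** *Given a position, let $A',B'$ be nonempty sets of assignments satisfying (I1) for some $V'\subseteq V$. Suppose the sentinels are critical on $B'$. Suppose also that a unique literal $y$ below $\mathcal T$, whose variable is in $V-V'$, is critical on $A'$. Then, with suitable probes, these sets form a fresh position for $f$ or $\neg f$ whose top is below $\mathcal T$.*

*If $y$ is below a region node $s$, then the new top is $s$, and the new region nodes are AND-related to $y$ in $F$. We may keep $\Omega$, or keep only its leaves below the new top.*

*Proof:* If $y$ is below a region node $s$, pass to $\neg f$ and exchange the two sets. This preserves (I1). Take top $s$ and sentinel $y$. Unless $s$ is the root, take as anchor an old sentinel below the sibling of $s$.

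Otherwise $y$ is covered. Its lowest ancestor with a sentinel below it is an AND gate below $\mathcal T$. Take as top the child of this gate that does not contain $y$. Keep one sentinel below that child, and take $y$ as anchor. □

We use Lemma 3 in three ways. In each, $V'$ omits the variable of $\lambda$, and the critical literal is unique and below $\mathcal T$.

- **Fall.** $A'$ is a group of falls, $B'$ is any group of $B$, and $y=\neg\lambda$.
- **Mark event.** $A'$ consists of the assignments $a[\neg x][\lambda]$ from one group, $B'$ consists of the assignments $b[\lambda]$ for quiet $b$, and $y=\lambda$. Condition (I1) holds because $\neg x$ labels no leaf.
- **Prediction.** $A'$ and $B'$ are the sets $B_1$ and $B_0$ of Lift with $\lambda$ raised, and $y=\lambda$.

Let $y$ be a live mixed region leaf with twin $z$. Call $y$ *sinkable* if $z$ is covered, except in the case that $z$ is below $h$, known, and not protected.

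**Lemma 4.** *Consider a regular position, with the switch on unless $g$ is the root.*

*(a) If $y$ is sinkable, the only events in Fix($z$) are falls and mark events. The latter occur only if $z$ is below $\mathcal T$.*

*(b) If $y$ is not sinkable, raising $y$ causes only rises, mark events, and falls. Falls occur only if $z$ is a region leaf.*

*Proof:* (a) Since $y$ is exposed and $z$ is covered, there are no losses, shadow events, or rises. If $z$ is not below $h$, it is AND-related to the anchor, when there is one. If it is below $h$, it is unknown or protected. In all cases there is no anchor event. The last statement follows from (I5) and Lemma 2.

(b) There is no anchor event, because $y$ is below $g$. If $z$ is exposed, the claim follows from Lemma 2. Otherwise $z$ is below $h$, known, and not protected. By regularity $y$ is also known. So $z$ is critical at no probe of value 1, and no such probe changes. □

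### 3.5 UnateFinish and LinearFinish

Both procedures use linear algebra over GF(2). Their tests are converted to circuits by Gaussian elimination.

**UnateFinish** begins like Findmin and Findmax in [HK 90]. In a copy of each $a\in A$, repeatedly make false a known literal of a live one-way variable, provided no probe changes. Let $a^-$ be the result, and $S(a)$ the set of such literals that remain true. Dually, raise these literals in a copy of $b$ to get $b^+$, and let $T(b)$ be the set that remain false.

For sets $\varphi,\psi$ of at most two literals, let
$$A_\varphi=\{a:\varphi\subseteq S(a)\},\qquad B_\psi=\{b:\psi\subseteq T(b)\}.$$
Give $b$ the vector indexed by sets $J$ of at most four live literals, with entry 1 iff $J\subseteq T(b)$. Let $C_\psi(p)=0$ iff the span of the vectors of $B_\psi$ contains a vector that is 1 at $\emptyset$ and 0 at every $J$ containing a literal true at $p$. Then $C_\psi$ is 0 on $B_\psi$. Dually, the sets $S(a)$ define a test $D_\varphi$ that is 1 on $A_\varphi$.

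Now build separators $H_{\varphi,\psi}$ of $A_\varphi$ from $B_\psi$. Repeatedly look for a new pair $(\varphi,\psi)$ that is separated by
$$C_\psi\vee\bigvee_{\varphi'}H_{\varphi',\psi}\qquad\text{or}\qquad D_\varphi\wedge\bigwedge_{\psi'}H_{\varphi,\psi'},$$
where the indices range over the separators already built. Return $H_{\emptyset,\emptyset}$ if it is obtained, and fail otherwise. With shared subcircuits, the size is polynomial in $n$.

**Lemma 5.** *Suppose that in a position every live leaf below $\mathcal T$ is known and not mixed. Then UnateFinish succeeds.*

*Proof:* Choose a route $\sigma(a)$ of each $a^-$ and a cut $\tau(b)$ of each $b^+$. A literal of $T(b)$ that is not mixed is critical at $b^+$, so it occurs in $\tau(b)$.

A literal of $S(a)$ that is not mixed is critical at a probe of value 1 of $a^-$. So it occurs in $\sigma(a)$ or in $\tilde\sigma(a)$, a route of the second probe that differs from $\sigma(a)$ only below $h$. Such a route exists by (I3). If $g$ is the root, put $\tilde\sigma=\sigma$.

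Let $v$ be below a region node. Say that $\varphi$ *forces* $v$ if $v\in\sigma(a)$ for all $a\in A_\varphi$. Define forcing for $\psi$ in the same way, using the cuts.

*Claim:* If $v\in\sigma(a)$ and $\psi$ forces $v$, then either $C_\psi(a)=1$ or some $\varphi\subseteq S(a)$ forces $v$. The dual also holds.

Let $W\subseteq S(a)$ be the set of labels of the live leaves of $\sigma(a)$ below $v$. If one of these leaves has no twin, or has its twin below $v$, then its label forces $v$. If two of them have twins that are OR-related to $v$ and to each other, then the two labels force $v$, since no route contains both twins. In both cases the labels have no leaf below $h$, so $\tilde\sigma$ makes no difference.

Suppose neither case holds, and let $b\in B_\psi$. The common leaf of $\sigma(a)$ and $\tau(b)$ is below $v$. It is live by (I1), so its label is in $W\cap T(b)$. Any other member of $W\cap T(b)$ occurs in $\tau(b)$ at a twin that is OR-related to $v$. Those twins are pairwise AND-related, so $\tau(b)$ contains at most one. Thus $1\le|W\cap T(b)|\le2$. In the dual argument there are two routes, and the upper bound is 4.

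Therefore the entries of the vector of $b$ at the sets $J\subseteq W$ sum to $2^{|W\cap T(b)|}$, which is even. The sum vanishes on the whole span. As $W$ is true at $a$, we get $C_\psi(a)=1$. This proves the claim.

We show by induction on $v$ that $H_{\varphi,\psi}$ is built whenever both $\varphi$ and $\psi$ force $v$. We may assume both classes are nonempty. If $v$ is a leaf, its label is true on $A_\varphi$ and belongs to $T(b)$ for every $b\in B_\psi$, so $C_\psi$ suffices. If $v$ is an OR gate, $\psi$ forces both children. Apply the claim to each $a\in A_\varphi$ and the child in $\sigma(a)$. By induction, the first displayed circuit eventually accepts all of $A_\varphi$. The AND case is dual.

Finally, every $\tau(b)$ contains all region nodes and every $\sigma(a)$ contains one. So the argument for an OR gate also builds $H_{\emptyset,\emptyset}$. □

**LinearFinish** takes sets $L\subseteq O$ of live literals. For $a\in A$, let $\Lambda(a)$ consist of the known literals of live one-way variables, together with $\neg m$ for each $m\in O$ that is false at $a$.

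The procedure keeps a set of *references* from $A$, initially empty. Let $R$ be a sequence of at most $1+\log_2(2n)$ references. Let $m\in L\cup\{*\}$ be false at $b$, where $*$ is a dummy literal that is always false. Define $b(m,R)$ as follows.

1. Copy $b$, and add the temporary probe $b[m]$ if $m\ne*$.
2. For each $a$ in $R$ in turn, repeatedly raise the first false literal of $\Lambda(a)$ that changes no probe, until there is none.
3. Let $b(m,R)$ be the resulting first probe.

Give $b$ a vector with two kinds of entries. For each set $J$ of at most two live literals, entry $J$ is 1 iff all of $J$ is true at $b$. For each $m$, $R$, and live literal $\lambda$, entry $(m,R,\lambda)$ is 1 iff $m$ is false at $b$ and $\lambda$ is false at both $b$ and $b(m,R)$.

The test rejects $p$ iff some vector in the span agrees with $p$ on the entries of the first kind, and is 0 at every $(m,R,\lambda)$ with $\lambda$ true at $p$. It rejects every $b\in B$. If it accepts all of $A$, return it. Otherwise make a rejected item of $A$ a reference and repeat. Fail if more than $24n^3$ references are needed.

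**Lemma 6.** *LinearFinish succeeds on a position satisfying the following conditions.*

*(a) Every literal of $O$ is exposed and belongs to a two-way variable, and its negation is not in $O$. If it is a region leaf, it is in $L$.*

*(b) Every live variable with a region leaf either has a literal in $O$, or is doubled and one-way with its other leaf covered.*

*(c) Every literal of $L$ is critical at each $b\in B$ at which it is false.*

*Proof:* Choose a route $\sigma(a)$ of each $a\in A$. It contains a region node $s$. Let $M(a)$ be the set of literals of $L$ below $s$ that are false at $a$. If two of them are AND-related, then by (c) no $b$ makes both false, and the test accepts $a$. So assume they are pairwise OR-related.

Descend from $s$ along $\sigma(a)$, taking at each AND gate the child containing leaves of $M(a)$. Stop at the first node $q$ with no such leaf below it. If $q=s$, put $m=*$. Otherwise the parent of $q$ is an OR gate, and we choose $m\in M(a)$ below the sibling of $q$. Call $(m,q)$ the *type* of $a$.

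Fix a type $(m,q)$ and an item $b$ at which $m$ is false. Consider the computation of $b(m,R)$ for references of this type. The probes do not change, so every cut at every step contains $q$. By (a), (b), and the choice of $q$, no leaf below $q$ is ever made false. Consequently, *once a node below $q$ belongs to every cut, it continues to do so*.

*Claim:* After the reference $a'$ is processed, every false leaf $t$ of $\sigma(a')$ below $q$ belongs to every cut.

By (I1), $t$ is live. There are three cases.

- If $t$ is doubled, raising it can change only the first probe. So its label is critical. Its twin is covered, so $t$ is in every cut.
- If $t\in O$, then $t\in L$ and $t$ was false at $b$. By (c) it was in every cut from the start.
- Otherwise $t=\neg m'$, where $m'\in O$ is false at $a'$ and $m'\ne m$. The leaf $m'$ is exposed. If $m\neq*$, then $m'$ is OR-related to $m$, because it is either in $M(a')$ or below another open node. So raising $t$ changes no probe of value 1, and $t$ must be critical.

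This proves the claim.

Now let $a$ have type $(m,q)$. Suppose that each leaf $y$ of $\sigma(a)$ below $q$ lies on $\sigma(r(y))$ for some reference $r(y)$ of the same type. We show that $a$ is accepted.

Decompose the part of $\sigma(a)$ below $q$ into heavy paths, each continuing into a child with the most leaves. The path from $q$ to $y$ meets $k\le1+\log_2(2n)$ heavy paths. Let their end leaves be $y_1,\dots,y_k=y$, and put $R(y)=(r(y_1),\dots,r(y_k))$. Call $y$ a *hit* if it is false at $b(m,R(y))$. By the claim, a hit belongs to every cut of $b(m,R(y))$.

There is exactly one hit. To see this, let $y_1$ end the heavy path from $q$, and process $r(y_1)$. By the claim, all cuts now meet $\sigma(r(y_1))$ in the same leaf $t$.

- If $t=y_1$, then $y_1$ is a hit and stays in every cut. No other leaf of $\sigma(a)$ can then be a hit.
- Otherwise the path to $t$ leaves the heavy path at an AND gate, entering a node $v$ of $\sigma(a)$. All later cuts contain $v$, so every hit is below $v$. The sequences $R(y)$ for $y$ below $v$ share their next reference, and we repeat the argument at $v$.

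The hit is live and is false at $b$. Hence the vector of every $b\in B$ satisfies
$$\sum_y \mathrm{entry}(m,R(y),y)=\mathrm{entry}\{\neg m\}.$$
Here the sum is over the live leaves of $\sigma(a)$ below $q$, and $\{\neg *\}$ means $\emptyset$. (If $m$ is true at $b$, both sides are 0.) The identity holds on the whole span. A vector rejecting $a$ would make the left side 0 and the right side 1, so $a$ is accepted.

Thus each new reference supplies a new triple $(m,q,y)$. There are at most $3n\cdot4n\cdot2n$ such triples. □

## 4 The Algorithm

Whenever $A$ or $B$ is empty, the current state is separated by a constant. A separator of the current state is converted to one of the input state as in Section 3.2.

**Separate($A,B,V,d$)**

If $d=0$, fail. Otherwise run steps 2–6 for each choice in step 1, starting each time from the input state. Return the first separator found, and fail if there is none.

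1. Make the following choices.
   - (a) For each of $A$ and $B$, choose a rule for forming the probes of its items. The rule keeps or discards the old list and then appends at most three probes, leaving a nonempty list. Each appended probe is a specified old probe with at most two specified fixed variables flipped.
   - (b) Choose whether to exchange $A$ and $B$, complementing the result. Choose whether to replace $f$ by $\neg f$, negating the known literals.
   - (c) Set the switch on or off.
2. Run Fixall.
3. Try $\mathit{Separate}(A,B,V,d-1)$.
4. Try UnateFinish.
5. Let $L$ consist of all literals of live two-way variables, and let $O:=\emptyset$. Make passes through $L$, doing the following for each $\lambda$ still in $L$.
   - (a) Run Fixall.
   - (b) If $\lambda$ is live and Lift($\lambda$) succeeds, add $\lambda$ to $O$ and delete $\neg\lambda$ from $L$. Otherwise delete $\lambda$ from $L$.

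   Stop after a pass that leaves $V$, $L$, and $B$ as they were.
6. Delete the fixed literals from $O$ and try LinearFinish.

## 5 Correctness and Complexity

Every circuit returned is a separator, whatever choices are made. We must show that the procedure succeeds with small $d$. Say that a position is *solved at depth $d$* if every call with depth at least $d$, in which step 1 can produce that position, succeeds. All the probes required below, including those in the three uses of Lemma 3, are available in step 1(a).

Put $\kappa=2\lceil\log_2(n+1)\rceil+1$.

**Lemma 7.** *Consider a fresh position. Suppose every regular position with the same top, sentinel, and $\Omega$, and with no marks, is solved at depth $d$. Then the fresh position is solved at depth $d+\kappa$.*

*Proof:* If $g$ is the root, the position is already regular. Otherwise let $u$ be the sentinel. Let $E$ be the set of live mixed leaves below $h$ whose twins are unknown and below $g$. The twins of leaves in $E$ are never found critical.

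We consider positions with the given top, sentinel, and $\Omega$, with no marks, and with the following property.

> $(\ast)$ Either $\tilde a=a$ for all $a$, or the twin of the anchor is below $g$ and each $\tilde a$ comes from $a$ by making false some leaves below $h$ whose twins are below $g$.

With the switch off, Fix preserves $(\ast)$. We prove by induction on $j$ that such a position is solved at depth $d+2j+1$ if fewer than $2^j$ leaves of $E$ are OR-related to the anchor. Since $|E|\le n$, this suffices.

Run Fixall with the switch off. Raising a leaf of $E$ that is AND-related to the anchor causes no event, so no such leaf remains. If $E$ is now empty, the position is regular and step 3 succeeds. This settles $j=0$.

Otherwise take $z\in E$, with twin $y$. We show that Fix($z$) or Fix($y$) succeeds, contrary to the termination of Fixall.

*Case 1: At most half of the other leaves of $E$ are OR-related to $z$.*

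Raising $z$ causes only anchor events. In the corresponding recursive call, raise $z$ in both classes, take $z$ as anchor, and take $\tilde a[\neg\ell][z]$ as second probe. If the old anchor $\ell$ has no twin below $g$, then $\tilde a=a$, and we use this assignment as first probe too. That does not affect (I1), since the variable of $\ell$ then has no leaf below $g$.

The new position satisfies $(\ast)$. Fewer than $2^{j-1}$ leaves of $E$ are OR-related to its anchor, so the call succeeds.

*Case 2: More than half of the other leaves of $E$ are OR-related to $z$.*

Making a leaf of $E$ false changes no probe of $A$. Indeed, the routes of $\tilde a$ contain the anchor and so avoid $E$, and by $(\ast)$ their parts below $h$ are true at $a$. So raising $y$ causes only losses.

In the corresponding recursive call, $z$ is critical at $b[u]$. Append the probe $b[u][\neg z]$, so that this stays true, and run Fixall with the switch off. All routes of $b[u]$ contain $z$. Hence making false any leaf of $E$ that is OR-related to $z$ causes no event, and all these leaves become fixed.

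Fewer than $2^{j-1}$ leaves of $E$ remain. The call in step 3 can discard the extra probe. It has depth at least $d+2j-1$, so it succeeds by induction. □

A *core* is a lowest node with more than $|\Omega|/3$ leaves of $\Omega$ below it. Different cores have disjoint subtrees, so there are at most two. A core is *pending* if it is below a region node. Let $j$ be the least nonnegative integer with $|\Omega|<(3/2)^j$. The *rank* of a position is
$$6j+3\cdot[\text{there are marks}]+(\text{number of pending cores}).$$
The rank decreases in each of three situations:

- A nonempty $\Omega$ shrinks to at most two thirds of its size.
- $\Omega$ is kept, and a position with marks is replaced by one without.
- $\Omega$ is kept, no marks are introduced, and fewer cores are pending.

**Lemma 8.** *Every regular position of rank $r$ is solved at depth $1+r(\kappa+1)$.*

*Proof:* We use induction on $r$. By the induction hypothesis and Lemma 7, a recursive call succeeds if it can produce a regular or fresh position of smaller rank. In particular, by Lemma 3, a group of mark events whose critical leaf is unique and below $\mathcal T$ can be separated from quiet items of $B$.

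Turn the switch on unless $g$ is the root, and consider the position after step 2. Every live variable has a known literal, since otherwise Fix would meet no event and succeed.

*Case 1: $\Omega$ is empty.* Lemma 5 shows that step 4 succeeds.

*Case 2: Some core $c$ is pending.* Suppose a live mixed leaf $y$ remains below $c$, and let $z$ be its twin. Choose $\lambda=z$ if $y$ is sinkable, or if $z$ is a region leaf AND-related to $c$. Otherwise choose $\lambda=y$.

Apply Lemma 4 to $y$, or to $z$ when $z$ is a region leaf AND-related to $c$. The events in Fix($\lambda$) are of three kinds.

- *A fall, whose critical leaf is a region leaf below $c$ or OR-related to $c$.* Together with any group of $B$, Lemma 3 gives a fresh position with the same $\Omega$. Its region lies within the old one, and $c$ is no longer pending.
- *A rise, whose critical leaf is a region leaf below $c$ or AND-related to $c$.* Add this leaf to the sentinels. Together with any group of $A$, this gives a regular position. Condition (I5) persists, as all newly covered leaves are below $\mathcal T$. The region shrinks, and $c$ is no longer pending.
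- *A mark event, whose critical leaf is below $\mathcal T$.* We have already separated this group from both the quiet and the rising items of $B$.

So Fix($\lambda$) succeeds, a contradiction. We may therefore remove from $\Omega$ all leaves below $c$, and step 3 succeeds.

*Case 3: $\Omega$ is nonempty and no core is pending.* Each region node has at most $|\Omega|/3$ leaves of $\Omega$ below it. By Lemma 3, the recursive calls for a fall or a prediction at a unique region leaf succeed. We show that three properties hold after every run of Fixall.

**(P1)** *No live mixed region leaf is sinkable.* Otherwise Fix of its twin would succeed, by Lemma 4(a).

**(P2)** *If $y$ is a live mixed region leaf, then raising $y$ causes a rise in some item, and the variable is two-way.* Without a rise, Fix($y$) would succeed by Lemma 4(b). So $y$ is known. If its twin $z$ were unknown, raising $z$ would cause only falls, and Fix($z$) would succeed.

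**(P3)** *If a live literal $x$ labels a region leaf and is not mixed, then it also labels a covered leaf.* Suppose instead that all its leaves are exposed. As $\neg x$ labels no leaf, raising $\neg x$ causes only falls. If $x$ is unique, Fix($\neg x$) succeeds.

If $x$ is doubled, make it a mark in the recursive call. Let $\mathcal T'$ consist of the one or two region nodes containing its leaves. A route as in (I4) contains a region node, by the descent in Lemma 1, and contains no exposed leaf outside that node. So if it contains an occurrence of $x$, that node is in $\mathcal T'$. This gives (I4). By (P1), covered twins of live mixed region leaves are below $h$, which gives (I5).

The new position is regular, and we keep only the at most $2|\Omega|/3$ leaves of $\Omega$ below $\mathcal T'$. Again Fix($\neg x$) succeeds, a contradiction.

Now consider a call Lift($y$) in step 5, for a region leaf $y$. By (P2), $B_1$ is nonempty. By (P1) and Lemma 4(b), $B_0$ is quiet, and the only events in $A_0$ are mark events and falls at a region leaf. So Lift($y$) succeeds.

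Consequently every live mixed variable with a region leaf acquires a literal in $O$, and a live region literal of $O$ is never deleted from $L$. Each literal of $O$ has caused a rise, so it is exposed. In the last pass $B$ does not change, so each literal of $L$ is critical wherever it is false in $B$. Together with (P3), these are the hypotheses of Lemma 6, and step 6 succeeds. □

**Theorem 1.** *There is a deterministic algorithm with the following property. It is given $N$ examples labelled by a read-twice formula over (AND, OR, NOT) on $n$ variables, and a membership oracle for that formula. It outputs a circuit of size $n^{O(\log^2 n)}$ consistent with the examples, in time $n^{O(\log^2 n)}\,\mathrm{poly}(N)$.*

*Proof:* Let $A$ and $B$ be the positive and negative examples, each an item with one probe. We may assume both are nonempty. Let all variables be live. Take the root as top, no sentinels, no marks, and $\Omega$ equal to the set of all leaves. This is a regular position of rank $O(\log n)$. By Lemma 8, Separate succeeds on it with depth $D=O(\log^2n)$.

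An item has at most $3D+1$ probes. So there are polynomially many choices in step 1, and polynomially many groups in Fix and Lift.

In step 5, at most $3n$ passes alter $V$ or $L$. During a run of other passes, each item of $B$ evolves independently of the rest: the literals of $L$ are raised in order unless they are critical. No literal of $L$ is made false, so the item is stable within $n+1$ passes. Thus there are $O(n^2)$ passes.

Each call therefore makes $n^{O(1)}$ recursive calls. Its other work takes time $n^{O(\log n)}\mathrm{poly}(N)$ and contributes $n^{O(\log n)}$ gates, since the vectors in LinearFinish have length $n^{O(\log n)}$. The recursion has $n^{O(D)}$ calls in all, and the algorithm restarts at most $2n$ times. □

**Corollary 1.1.** *Read-twice formulas over (AND, OR, NOT) can be PAC learned with membership queries, using circuits as hypotheses, under every distribution, in time $n^{O(\log^2 n)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

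*Proof:* Let $\mathcal H$ be a finite class. With probability at least $1-\delta$, every member of $\mathcal H$ consistent with $(\ln|\mathcal H|+\ln(1/\delta))/\varepsilon$ random examples has error at most $\varepsilon$ [BEHW 87]. For the circuits of Theorem 1, $\ln|\mathcal H|=n^{O(\log^2 n)}$. □

To see why the bound of two occurrences matters, recall the reduction of [AK 95]. Give each leaf of an arbitrary formula its own variable, and conjoin a cycle of implications among the copies of each original variable. The result is read-thrice, and its examples and membership queries are easily simulated. So the analogue of Corollary 1.1 for read-thrice formulas would learn every polynomial size formula in quasi-polynomial time.

## 6 Open Problems

It remains open whether all read-twice formulas can be learned in polynomial time. It is also open whether they can be exactly identified in quasi-polynomial time with membership and equivalence queries.

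Another problem is to extend Theorem 1 to the threshold basis of [HK 90]. There a route and a cut may share many leaves, so Lemmas 5 and 6 do not apply.

## References

[ACRSZ 10] A. Ambainis, A. Childs, B. Reichardt, R. Špalek, and S. Zhang, Any AND-OR Formula of Size $N$ Can Be Evaluated in Time $N^{1/2+o(1)}$ on a Quantum Computer, *SIAM J. Comput.* 39, 2010.

[AHK 93] D. Angluin, L. Hellerstein, and M. Karpinski, Learning Read-Once Formulas with Queries, *J. ACM* 40:185–210, 1993.

[AK 95] D. Angluin and M. Kharitonov, When Won't Membership Queries Help?, *J. Comput. Syst. Sci.* 50:336–355, 1995.

[AP 91] H. Aizenstein and L. Pitt, Exact Learning of Read-Twice DNF Formulas, in *Proc. 32nd IEEE FOCS*, 1991.

[BEHW 87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Occam's Razor, *Inform. Process. Lett.* 24, 1987.

[BHH 95] N. Bshouty, T. Hancock, and L. Hellerstein, Learning Boolean Read-Once Formulas over Generalized Bases, *J. Comput. Syst. Sci.* 50, 1995.

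[BHHK 94] N. Bshouty, T. Hancock, L. Hellerstein, and M. Karpinski, An Algorithm to Learn Read-Once Threshold Formulas, and Transformations between Learning Models, *Comput. Complexity* 4, 1994.

[C 26] B. ten Cate, Fitting and Learning Basis-Restricted Propositional Formulas, arXiv:2609.08961, 2026.

[D 99] V. Dalmau, Boolean Formulas Are Hard to Learn for Most Gate Bases, in *Proc. ALT*, pages 301–312, 1999.

[H 91] T. Hancock, Learning 2μ DNF Formulas and kμ Decision Trees, in *Proc. 4th COLT*, 1991.

[HK 90] L. Hellerstein and M. Karpinski, Computational Complexity of Learning Read-Once Formulas over Different Bases, CS-Report 8556, University of Bonn, 1990.

[HSW 92] D. Helmbold, R. Sloan, and M. Warmuth, Learning Integer Lattices, *SIAM J. Comput.* 21, 1992.

[KLNSW 93] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson, Combinatorial Characterization of Read-Once Formulae, *Discrete Math.* 114, 1993.

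[KW 90] M. Karchmer and A. Wigderson, Monotone Circuits for Connectivity Require Super-Logarithmic Depth, *SIAM J. Discrete Math.* 3, 1990.

[KW 93] M. Karchmer and A. Wigderson, On Span Programs, in *Proc. 8th Structure in Complexity Theory Conference*, 1993.

[PR 95] K. Pillaipakkamnatt and V. Raghavan, Read-Twice DNF Formulas Are Properly Learnable, *Inform. and Comput.* 122, 1995.

[R 11] B. Reichardt, Reflections for Quantum Query Algorithms, in *Proc. 22nd ACM-SIAM SODA*, 2011.

[ST 83] D. Sleator and R. Tarjan, A Data Structure for Dynamic Trees, *J. Comput. Syst. Sci.* 26, 1983.

[V 84] L. G. Valiant, A Theory of the Learnable, *C. ACM* 27:1134–1142, 1984.

[Y 91] M. Yannakakis, Expressing Combinatorial Optimization Problems by Linear Programs, *J. Comput. Syst. Sci.* 43, 1991.
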